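# The number of knapsack partitions and the scarcity of vertices of integer partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knapsack partitions of $n$ are those partitions that are not convex combinations of two others. They include all vertices of the integer partition polytope $P_n$. We prove that their number is $n^{(1+o(1))\log_3 n}$, and that the same formula counts the subsets of $\{1,\dots,n\}$ with distinct subset sums. We also prove that almost every knapsack partition is the barycenter of three other partitions, and hence is not a vertex of $P_n$.

*Keywords:* Integer partition polytope; Vertex; Knapsack partition; Distinct subset sums

## 1. Introduction

A partition of $n$ can be viewed as a vector $x\in\mathbb Z_+^n$ with $\sum_i ix_i=n$. The convex hull of these vectors is the *integer partition polytope* $P_n$. Onn and Shlyk [11] showed how to recognize its vertices by linear programming. They asked for a combinatorial description of the vertices, and noted that only convex combinations of two partitions were understood.

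The known criterion [13] says that $x$ is not a convex combination of two other partitions exactly when different submultisets of its parts have different sums. These are the *knapsack partitions* of Ehrenborg and Readdy [4]. Let $K(n)$ be their number, and let $v(n)\le K(n)$ be the number of vertices of $P_n$. We consider two questions.

- *Counting:* how many partitions pass this test?
- *Sufficiency:* is a partition that passes the test usually a vertex?

Shlyk [14] proposed the first problem. He expected $K(n)$ to be a good estimate of $v(n)$, and indeed $v(100)>0.96K(100)$. He also conjectured that most knapsack partitions which are not vertices are convex combinations of three partitions. The best previous upper bound we know for either function is $n^{(1+o(1))\log_2n}$ [15].

The distinct parts of a knapsack partition form a *dissociated* set, meaning that all its subset sums differ. The problem of counting dissociated subsets of $\{1,\dots,n\}$ goes back to Cameron and Erdős [3]. Greedy choice and the pigeonhole principle place their number between $n^{(1+o(1))\log_3n}$ and $n^{(1+o(1))\log_2n}$. We close this gap.

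**Theorem 1.1.** *The number of knapsack partitions of $n$ and the number of dissociated subsets of $\{1,\dots,n\}$ are both $n^{(1+o(1))\log_3n}$.*

Our second result proves Shlyk's conjecture for large $n$ and answers the second question in the negative.

**Theorem 1.2.** *There is a constant $c>0$ such that, for large $n$, all but at most $K(n)^{1-c}$ knapsack partitions of $n$ are barycenters of three other partitions. In particular, $v(n)\le K(n)^{1-c}$.*

Dissociated sets can have about $\log_2n$ elements, so a bound on their size cannot prove Theorem 1.1. Instead we take a random member $a$ of a family that is too large, and find a relation $\sum z_ja_j=0$ with $z_j\in\{0,\pm1\}$. Section 2 describes the randomness of $a_j$ given the earlier entries. Section 3 shows that, with enough randomness, the law of $\sum z_ja_j$ is governed by few Fourier coefficients. Section 4 shows that these coefficients cannot cancel at zero, and proves Theorem 1.1. Theorem 1.2 is proved in Section 5, and Section 6 contains remarks.

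We draw on several known ideas. The counting strategy is in the spirit of Kleitman and Winston [9]. Lemma 2.1 is a form of approximate duality [2]. Its proof uses conditioning to reduce correlations, as in [1], and entropy methods of the kind used in [5, 8, 16]. Lemma 3.5 is a variant of the local $U^2$ inverse theorem [6]. Section 4 uses a Knothe coupling [10] and an inequality related to the sumset bound of [7].

## 2. Splitting a measure into structured pieces

Logarithms are binary unless indicated otherwise. Throughout, $p$ tends to infinity along a sequence of primes, $G:=\mathbb Z_p$ and $L:=\log p$. Objects may depend on $p$ unless they are called fixed or constant. We write $X\lesssim Y$ for $X\le p^{o(1)}Y$.

For $\chi,x\in G^t$ put $\chi(x):=\exp(2\pi i\,\chi\cdot x/p)$. For a measure $\mu$ let $\hat\mu(\chi):=\sum_x\mu(x)\chi(x)$ and $\operatorname{Spec}_c(\mu):=\{\chi:|\hat\mu(\chi)|\ge c\}$. The measure $\mu$ conditioned on $B$ is $\mu_B$, translation by $b$ is $T_b$, and $rA$ is the $r$-fold sumset of $A$.

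We use Plünnecke's inequality and Ruzsa's covering lemma [17]. The latter covers $A$ by at most $|A+B|/|B|$ translates of $B-B$. We also use Pinsker's inequality and, for independent variables, the entropy inequalities [8, 16]
$$H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X),\tag{1}$$
$$H(X-Y)+H(Z)\le H(X+Z)+H(Y+Z).\tag{2}$$
The negative part of a log-likelihood ratio has mean $O(1)$, so Markov's inequality applies to such ratios.

A *Bohr set* of rank $d$, with generators $g_i\in G^t$ and widths $\theta_i\le1/2$, is
$$\Gamma=\{\chi\in G^t:|\chi\cdot g_i/p|_{\mathbb T}<\theta_i,\ i=1,\dots,d\},$$
where $|\cdot|_{\mathbb T}$ is the distance to $\mathbb Z$. Its *kernel* $\kappa_\Gamma$ is the law of $\sum y_ig_i$, where the $y_i$ are independent integers with the Fejér laws $\sin^2(\pi\theta_iy)/(\pi^2\theta_iy^2)$. Thus
$$\hat\kappa_\Gamma(\chi)=\prod_i\bigl(1-|\chi\cdot g_i/p|_{\mathbb T}/\theta_i\bigr)_+ .$$
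We intersect Bohr sets by concatenating their generators, which convolves their kernels. The whole group has rank $0$ and kernel $\delta_0$. The set $\{0\}\subset G$ has rank $1$ and uniform kernel.

**All our Bohr sets have rank $o(L)$.** Constant factors in the widths are therefore immaterial. Indeed, cut the range of each $\chi\cdot g_i/p$ into boundedly many arcs. This shows that constant rescalings of $\Gamma$, and the sets $\{\chi:q\chi\in\Gamma\}$ for fixed $q\ne0$, cover one another with $p^{o(1)}$ translates. Likewise, an intersection of translates of boundedly many Bohr sets is covered by $p^{o(1)}$ translates of their intersection. Writing $[\Gamma:\Delta]$ for the least number of translates of $\Delta$ that cover $\Gamma$, we obtain
$$p^t\max\kappa_\Gamma\le\sum_\chi\hat\kappa_\Gamma(\chi)\le|\Gamma|\lesssim\sum_\chi\hat\kappa_\Gamma(\chi),\qquad[\Gamma:\Delta]\lesssim\frac{|\Gamma|}{|\Gamma\cap\Delta|}.\tag{3}$$

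For $t=1$ let $P:=\{\sum y_ig_i:|y_i|\le1/\theta_i\}$. Division with remainder shows that $X\sim\kappa_\Gamma$ lies in $X'+P$ for some $X'$ of entropy $o(L)$. For fixed $r$,
$$p/|\Gamma|\lesssim|P|\le|rP|\lesssim p/|\Gamma|.\tag{4}$$
The first bound follows from $H(X)\ge\log(p/|\Gamma|)$. For the last, take $y_i$ uniform with $|y_i|\le1/(8\theta_i)$. Then $\sum y_ig_i$ has Fourier coefficients at least $2^{-d}$ on $\Gamma$, so it has an atom of mass $\gtrsim|\Gamma|/p$. On enlarging the range to $|y_i|\le(r+1)/\theta_i$, every point of a translate of $rP$ receives such mass.

In particular, $\kappa_\Gamma$ has mass $1-o(1)$ on a set $E$ with $|E|\lesssim p/|\Gamma|$. Since $\sum_b\kappa_\Gamma(E-b)=|E|$,
$$\bigl|\{b:\|T_b\kappa_\Gamma-\kappa_\Gamma\|_1\le1\}\bigr|\lesssim p/|\Gamma|.\tag{5}$$

**Lemma 2.1.** *Fix $0<\eta<1$. For large $p$ and every probability measure $\mu$ on $G$, there are a set $B$ and a probability measure $\phi$ such that*
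$$\mu(B)\ge p^{-\eta},\qquad|\operatorname{supp}\phi|\le\frac{p^{1+\eta}}{|\operatorname{Spec}_\eta(\mu)|},\qquad\|T_b\phi-T_{b'}\phi\|_1\le\eta\quad(b,b'\in B).$$

**Proof.** If $\mu$ has an atom of mass at least $p^{-\eta}$, take that atom and $\phi=\delta_0$. Assume it has none. We construct random $x$, $b$ and $y=x+b$, and reveal a little information that makes $b$ nearly independent of each of $x$ and $y$.

The constants $\tau,\delta,V_0,V,M,h_0,\omega$ are chosen in this order. Implied constants in $O(\tau)$ depend only on $\eta$. We take $\tau$ small and $\delta:=\tau2^{-1/\tau}$.

*Step 1: a conditioned walk.* Let $\nu$ be the law of the difference of two independent samples from $\mu$, so $\hat\nu=|\hat\mu|^2$ and $\nu(0)=o(1)$. Put $\lambda:=(\delta_0+\nu)/2$ and $f_j:=\lambda^{*j}$. Choose $m=\Theta(L)$ with $\eta^{4m}\ge p^{-\eta/2}$. Then
$$Z:=f_m*\nu^{*m}(0)\ge\max\{1/p,\ p^{-1-\eta/2}|\operatorname{Spec}_\eta(\mu)|\}.$$
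Give $(b_1,\dots,b_m)$ the exchangeable law $Z^{-1}\nu^{*m}(\sum b_i)\prod\lambda(b_i)$. Its divergence from $\lambda^{\otimes m}$ is at most $L$.

The number $j$ of steps taken from the component $\nu$ has law proportional to $\binom mj\nu^{*(m+j)}(0)$. By log-convexity, successive ratios of the last factor lie in $[2^{-L/m},1]$. Comparison with binomial laws gives $\mathbb P(b_i\ne0)\ge c_0$ for a constant $c_0=c_0(\eta)>0$. It also shows that at least $2m/5$ steps vanish with probability $1-o(1)$.

Let $D_i$ be the mean divergence from $\lambda$ of $b_{i+1}$ given $b_1,\dots,b_i$. These numbers are nondecreasing with sum at most $L$, so $D_i=O(1)$ for $i\le m/2$. Hence there are $m_0$ and $\ell_0=\Omega(L)$ with $m_0+2\ell_0\le m/2$ and $D_{m_0+2\ell_0}-D_{m_0}\le\delta^2$. Put $W:=(b_1,\dots,b_{m_0})$. Renumber the later steps from $1$, and let $y_j$ be their partial sums. Then
$$I(b_{j+1};y_j\mid W)\le\delta^2\qquad(j\le2\ell_0).\tag{6}$$

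Given $W$ and $y_j$, the steps $b_1,\dots,b_j$ are independent $\lambda$-steps conditioned on their sum. Put $J_j:=\mathbb E\log\bigl(f_{j-1}(y_{j-1})/f_j(y_j)\bigr)$. Any $R$ of these steps have mean divergence $J_j+\dots+J_{j-R+1}$ from $\lambda^{\otimes R}$. Their mean divergence from the product of their marginals is this sum minus $RJ_j$. It follows that $J_j$ is nonincreasing and $jJ_j\le L+H(y_j)\le2L$. So we can choose $\ell\in[\ell_0,2\ell_0]$ with $J_{\ell-R}-J_\ell=o(1)$ for every fixed $R$. Set
$$x:=y_{\ell-1},\quad b:=b_\ell,\quad y:=y_\ell,\quad\rho(e):=\frac{f_{\ell-1}(y-e)}{f_\ell(y)},\quad\rho'(e):=\frac{f_{\ell-2}(x-e)}{f_{\ell-1}(x)}.$$
For fixed $R$ and fresh independent $e_i\sim\lambda$, Pinsker's inequality gives
$$\mathbb E\Bigl|\frac{f_{\ell-R}(y-e_1-\dots-e_R)}{f_\ell(y)}-\prod_{i\le R}\rho(e_i)\Bigr|=o(1),\qquad\mathbb E|\rho(e_1)-\rho'(e_1)|=o(1).\tag{7}$$
The variable $\rho(e_1)$ is uniformly integrable, because $\mathbb E\rho\log\rho=J_\ell=O(1)$.

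The sum of the first $m_0+\ell$ original steps has law $f_{m_0+\ell}\,g/Z$ for a probability measure $g$. At this sum, $g\ge Z/L$ with probability at least $1-1/L$. So with this probability $y$ lies in a set of size at most $L/Z$ determined by $W$.

*Step 2: a first label.* For $c:=b_{\ell+1}$ we have
$$\rho(-c)=\frac{f_{\ell-1}(y_{\ell+1})}{f_{\ell+1}(y_{\ell+1})}\cdot\frac{f_{\ell+1}(y_{\ell+1})}{f_\ell(y_\ell)}.$$
The first factor is at least the probability, given $y_{\ell+1}$, that two specified steps vanish. It is therefore at least $1/10$ with probability $1-o(1)$. The second factor is bounded below in probability, since $J_{\ell+1}=O(1)$.

Let $\mu_0$ be the law of a step given $W$. Choose $V_0$ so that each of the events $\rho(-c)<1/V_0$ and $\mu_0(c)>V_0\lambda(c)$ has probability at most $\delta$. Obtain $\mu_1\le(V_0+2)\lambda$ from $\mu_0$ by moving the mass of the points with $\mu_0>V_0\lambda$ to $0$. Given $W$, draw fresh independent $c_i\sim\mu_1$. By (6), $\rho(-c_i)\ge1/V_0$ with probability $1-O(\delta)$.

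For some power of two $r\le2^{1/\tau}$, doubling the number of terms increases $H(c_1+\dots+c_r\mid W)$ by at most $\tau L$. Put $U:=b-c_1-\dots-c_r$. By (2), and the coupling of $\mu_0$ with $\mu_1$,
$$I(b;U\mid W)\le2\tau L+\delta L+1.\tag{8}$$

Let $\mathbb Q$ be the model in which $(W,y,c_i)$ are as before, but $b$ is an independent $\lambda$-step. The true model $\mathbb P$ has density $\rho(b)$ with respect to $\mathbb Q$. Let $Q_U$ be the $\mathbb Q$-law of $b$ given $W,U$, and put
$$\Lambda(U):=\sum_eQ_U(e)\bigl(\rho(e)+\log^2(\rho(e)+\omega)\bigr),\qquad0<\omega<1.$$

We claim that $\mathbb P(\Lambda(U)>V)=O(\tau)$ for a constant $V$ independent of $\omega$. With $\mathbb P$-probability $1-O(\tau)$ we have $\rho(b)\prod\rho(-c_i)\ge\tau V_0^{-r}$. By (7), this product differs from a function of $(y,U)$ by $o(1)$ in probability, in both models. So, with $\mathbb P$-probability $1-O(\tau)$, the triple $(W,y,U)$ is such that
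$$1/\rho(b)\le3\tau^{-1}V_0^r\prod\rho(-c_i)$$
holds with conditional $\mathbb Q$-probability $1-o(1)$. Now $\log^2(\rho+\omega)$ is both $O(\rho+1/\rho)$ and $O(\rho+1/\omega)$, while $\rho(b)$ and $\prod\rho(-c_i)$ have bounded $\mathbb Q$-means. Markov's inequality and uniform integrability prove the claim.

Call $U$ *good* if $\Lambda(U)\le V$. Increasing $V$ by a factor of at most two, we may assume by (7) that replacing $\rho$ by $\rho'$ changes the goodness of a fresh $\mathbb Q$-label with probability $o(1)$. Let $q:=\mathbb Q(\text{good}\mid W,y)$. Since $\mathbb P(\text{good}\mid W,y)\le Vq$, we have $q\ge1/(2V)$ with probability $1-O(\tau)$.

*Step 3: more labels.* When $q\ge1/(2V)$, draw independent pairs $(e_i,U_i)$ from the $\mathbb Q$-law of $(b,U)$, conditioned on $W,y$ and goodness. Otherwise omit the conditioning on goodness. Form $Mh$ sums $S_l$, each consisting of $b$ and $h-1$ fresh $e_i$. Here $h\le h_0$ is chosen below. We reveal
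$$\mathcal L:=\bigl(W,U,(U_i),(S_l)\bigr).$$

Let $\mathbb Q^*$ be the model in which $q\ge1/(2V)$ and $(b,U)$ is drawn as one more such pair. Outside an event of $\mathbb P$-probability $O(\tau)$, the density of $\mathbb P$ with respect to $\mathbb Q^*$ is at most $\rho(b)$. This density is uniformly integrable, independently of $M,h,\omega$. Under $\mathbb Q^*$, the law $Q_{\mathcal L}$ of $b$ given $(\mathcal L,y)$ does not depend on $y$. Under $\mathbb P$, this conditional law is proportional to $\rho\,Q_{\mathcal L}$.

Work under $\mathbb Q^*$. By goodness, each of $\rho(b),\rho(e_i)$ exceeds $\sqrt\omega$, except with probability $O(V/\log^2\omega)$. So, by (7), the pair $(y,S_l)$ determines
$$\log\rho(b)+\sum\log(\rho(e_i)+\omega),$$
the sum being over the $e_i$ in $S_l$, with arbitrarily small error in probability once $\omega$ is small. Subtract the conditional means of the terms of the sum, and average over $l$. The remaining noise has variance at most $V/M$. Thus $(\mathcal L,y)$ nearly determines $\log\rho(b)$. For large $M$, uniform integrability gives
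$$\mathbb E^*\Bigl|\rho(b)-\sum_eQ_{\mathcal L}(e)\rho(e)\Bigr|\le\tau.$$
Consequently, under $\mathbb P$, the law of $b$ given $(\mathcal L,y)$ is at mean total variation distance $O(\tau)$ from $Q_{\mathcal L}$.

Let $H_j\le L$ be the entropy of $e_1+\dots+e_j$ given $W,y$ and the labels $U_i$. Under $\mathbb Q^*$, the sums $S_l$ carry at most $Mh(H_h-H_{h-1})$ bits of additional information about $b$. The harmonic series diverges, so for large $h_0$ some $h\le h_0$ makes this an arbitrarily small multiple of $L$. Hence $Q_{\mathcal L}(b)\le p^{\eta/4}Q_U(b)$ with $\mathbb P$-probability $1-O(\tau)$. Also $Q_U(b)\le\mathbb P(b\mid W,U)/\tau$ with probability at least $1-\tau$. Together with (8), this gives
$$\mathbb P\bigl(Q_{\mathcal L}(b)\le p^{\eta/2}\lambda(b)\bigr)=1-O(\tau).$$

*Step 4: conclusion.* By (6), we can make $x$ and $b$ independent given $W$ at a cost of $O(\tau)$ in total variation. At the same cost we can draw the $U_i$ using $\rho'$, that is, using only $(W,x)$. After these changes $x$ and $b$ are independent given $\mathcal L$.

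Let $\psi$ and $\phi$ be the laws of $x$ and $y$ given $\mathcal L$. Each of $x,y$ is nearly independent of $b$ given $\mathcal L$, so $\mathbb E\|T_b\psi-\phi\|_1=O(\tau)$. For small $\tau$ we can therefore fix $\mathcal L$ so that $\phi$ has mass $1-o(1)$ on at most $L/Z$ points, and
$$B_0:=\{b\ne0:\|T_b\psi-\phi\|_1\le\eta/3,\ Q_{\mathcal L}(b)\le p^{\eta/2}\lambda(b)\}$$
has $Q_{\mathcal L}(B_0)\ge c_0/2$. Then $\nu(B_0)\ge p^{-\eta}$, so some translate $B$ of $B_0$ has $\mu(B)\ge p^{-\eta}$. Conditioning $\phi$ on those $L/Z$ points finishes the proof. $\square$

**Lemma 2.2.** *Fix $\eta>0$. There is $\delta=o(1)$ with the following property. The support of every probability measure $\mu$ on $G$ contains at most $p^\eta$ disjoint* pieces *of total mass at least $1-L^{-2}$. Each piece $B$ has a Bohr set $\Gamma$, of rank at most $\delta L$ and with a common width independent of $\mu$, such that:*

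1. *$\|T_b\kappa_\Gamma-T_{b'}\kappa_\Gamma\|_1\le\delta$ for $b,b'\in B$;*
2. *if $c>0$ is fixed, $B'\subseteq B$ and $\mu(B')\gtrsim\mu(B)$, then $p^{o(1)}$ translates of $\Gamma$ cover $\operatorname{Spec}_c(\mu_{B'})$, uniformly in $\mu$.*

**Proof.** Lemma 2.1 remains true with its parameter replaced by some $\tau=o(1)$. Suppose the uncovered set has mass greater than $L^{-2}$. Maximize $\mu(B_0)^{2/\eta}/|\operatorname{supp}\phi|$ over its subsets $B_0$ and the probability measures $\phi$ with $\|T_g\phi-\phi\|_1\le\tau$ for $g\in B_0-B_0$. Comparison with uniform $\phi$ gives $\mu(B_0)\ge L^{-2}p^{-\eta/2}$. Put $N:=p/|\operatorname{supp}\phi|$. Maximality and Lemma 2.1 give
$$|\operatorname{Spec}_\tau(\mu_{B'})|\le p^{O(\tau)}N\bigl(\mu(B_0)/\mu(B')\bigr)^{2/\eta}\qquad(B'\subseteq B_0).\tag{9}$$

Let $\theta\to0$ sufficiently slowly, and put $d:=\lceil2L/\log(1/\theta)\rceil$. Let $g_1,\dots,g_{2d}$ be independent differences of two samples from $\mu_{B_0}$. Let $\kappa_l$ be the kernel with width $\theta$ and generators $g_1,\dots,g_l$.

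For $X\sim\phi$ we have $H(X+y_ig_i)-H(X)=I(y_i;X+y_ig_i)=o(1)$. So (1) gives $H(\kappa_{2d})\le\log(p/N)+o(d)$. On the other hand, each factor of $\hat\kappa_d(\chi)$ has mean $\mathbb E_y|\hat\mu_{B_0}(y\chi)|^2$. This is at most $3\theta$ unless $y\chi\in\operatorname{Spec}_\tau(\mu_{B_0})$ for some $0<|y|\le\theta^{-2}$. By (3) and (9), $\mathbb EH(\kappa_d)\ge\log(p/N)-o(d)$.

Thus $\mathbb E[H(\kappa_{l+1})-H(\kappa_l)]=o(1)$ for some $d\le l<2d$. By Pinsker's inequality, $\kappa_l$ is on average within $o(1)$ of a translate of $\kappa_{l+1}$. The latter is invariant under $g_{l+1}$ up to $O(\theta)$. So we can fix $g_1,\dots,g_l$ and a set $B\subseteq B_0$, of at least half its mass, for which (1) of the lemma holds. This is the next piece.

For the second assertion, consider the probability measure $|\widehat{\sqrt\phi}|^2/p$ on characters. Its atoms are at most $1/N$, and under it $\mathbb E|\chi(g)-1|^2\le\tau$ for $g\in B_0-B_0$. So for at least $N/2$ characters, $|\chi(g)-1|^2$ has mean at most $4\tau$, both over $g_1,\dots,g_l$ and over differences of samples from $\mu_{B'}$. Their vectors $(\chi g_i/p)_i$ lie in $2^{O(d)}$ cubes of side $\theta/2$. Hence they contain a set $\Delta$ with $|\Delta|\gtrsim N$ and $\Delta-\Delta\subseteq\Gamma$. Since $\operatorname{Spec}_c(\mu_{B'})+\Delta\subseteq\operatorname{Spec}_{c/2}(\mu_{B'})$, the covering lemma and (9) finish the proof. $\square$

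## 3. Equidistribution of signed sums

Let $\mathcal V\subseteq G^k$ with $k\le L$, and let $a$ be uniform in $\mathcal V$. Fix $\eta>0$, and apply Lemma 2.2 to the law of $a_j$ given $a_{<j}:=(a_1,\dots,a_{j-1})$. For almost all $a$, meaning all but a fraction $o(1)$, every $a_j$ lies in a piece $B_j$. Let $\Gamma_j$ be its Bohr set. For nonzero $d\in\mathbb Z^t$ define the Bohr set
$$\Gamma_{j,d}:=\{\chi\in G^t:\chi\cdot d\in\Gamma_j\}.$$

Fix a finite alphabet in which each letter $v$ has a *value* $z(v)\in\mathbb Z^t$. A *scheme* assigns to each $a$ a random word $w=w_1\cdots w_k$ and a set of *retained* words. We read words from right to left and consider only those of positive probability. For a suffix $\sigma=w_{j+1}\cdots w_k$, put
$$F_\sigma(x):=\mathbb P\Bigl(w\text{ is retained},\ \sum_{i\le j}a_iz(w_i)=x\Bigm|\sigma\Bigr),\qquad F:=F_\emptyset.$$
Let $P(v)$ and $\pi(v)$ be the probabilities, given $\sigma$, that $w_j=v$ and that $z(w_j)=z(v)$. Then
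$$F_\sigma=\sum_vP(v)\,T_{a_jz(v)}F_{v\sigma}.\tag{10}$$

The scheme is *adapted* if each pair $(a,w)$ has an *advice* string of at most $6L$ bits with the following property. For every $j$, a rule independent of $a$ computes all $P(v)$ and $F_{v\sigma}$ in (10) from $a_{<j}$ and the advice.

Call $\Gamma$ *admissible* if it arises from $G^t$ by repeated replacements $\Gamma\to\Gamma\cap\Gamma_{j,d}$, where $d$ is a difference of values and $[\Gamma:\Gamma_{j,d}]>p^{\eta^2}$. By (3), at most $2t/\eta^2$ replacements are possible.

Given $\Gamma$, *link* distinct values $z,z'$ at step $j$ if $[\Gamma:\Gamma_{j,z-z'}]\le p^{\eta^2}$. Roughly, this says that the characters in $\Gamma$ see little randomness in $(z-z')a_j$. The connected components of the linking graph are *classes*. Let $m(v)$ be the number of values in the class of $z(v)$, and put
$$\Pi(\sigma)=\Pi_\Gamma(\sigma):=\prod_{i>j}\pi(w_i)\,m(w_i).$$
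This quantity cannot decrease when $\Gamma$ shrinks. By concavity, every class $\mathcal C$ satisfies
$$\sum_{z(v)\in\mathcal C}P(v)\bigl(\pi(v)m(v)\bigr)^{-\alpha}\le P(\mathcal C)^{1-\alpha}\qquad(0\le\alpha\le1).\tag{11}$$

**Proposition 3.1.** *For every alphabet and $\varepsilon>0$ there is $\varepsilon'>0$, independent of $\eta$, with the following property. Given $N\ge1$ and $p^{o(1)}$ adapted schemes, the following holds for almost all $a$. Suppose that in each scheme*
$$\Pi_\Gamma(w)\le p^{-\varepsilon}N/|\Gamma|\quad\text{for all retained $w$ and all admissible $\Gamma$ with }|\Gamma|>N.\tag{12}$$
*Then there is a set $S_0$ with $|S_0|\lesssim N$ such that, in each scheme,*
$$\Bigl|\sum_{\chi\notin S}\hat F(\chi)\Bigr|\le p^{-\varepsilon'}N\qquad\text{whenever }S\supseteq S_0,\ |S|\lesssim N.$$

We add the name of the scheme to the advice. It then suffices to find $S_0$ for one scheme and take the union. The proof consists of three descents along (10). Each extends a suffix letter by letter, nearly preserves a potential, and occasionally shrinks $\Gamma$.

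Fix a large constant $r\ge4$. For a Bohr set $\Delta$, called the *window*, put
$$\langle f,f'\rangle_x:=\sum_y\kappa_\Delta(y)f(x+y)\overline{f'(x+y)},\qquad C(f,f'):=\bigl(\mathbb E_x|\langle f,f'\rangle_x|^{r/2}\bigr)^{2/r},$$
and define the norm $\|f\|:=C(f,f)^{1/2}$. Note that $\max_x\langle f,f\rangle_x\le p^{2t/r}\|f\|^2$. For $\Delta=G^t$ this is the normalized $L^r$ norm.

**Lemma 3.2.** *Fix $c>0$. Consider $p^{o(L)}$ rules, each computing from $a_{<j}$ a window, nonzero functions $f,f'$ and a nonzero difference $d$ of values. For almost all $a$, each rule has the following property at all but $o(L)$* exceptional *steps $j$. If $C(f,T_{a_jd}f')\ge c\|f\|\|f'\|$, then*
$$\max_x\sum_\xi\kappa_{\Gamma_{j,d}}(\xi)\,|\langle f,T_\xi f\rangle_x|^2\gtrsim\|f\|^4.\tag{13}$$

**Proof.** Normalize $\|f\|=\|f'\|=1$, and put $n(x):=\langle f,f\rangle_x^{1/2}$. Let $\Phi(x)$ be $n(x)^{r/2}$ times the orthogonal projection onto $f(x+\cdot)$ in $L^2(\kappa_\Delta)$. Define $n'$ and $\Phi'$ similarly. In the Hilbert–Schmidt inner product,
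$$\langle\Phi(x),\Phi'(x)\rangle=(n(x)n'(x))^{r/2-2}|\langle f,f'\rangle_x|^2\ge|\langle f,f'\rangle_x|^{r/2}.$$
Averaging over $x$ makes $\Phi$ and $\Phi'$ unit vectors. The hypothesis puts $a_j$ in
$$B':=\{b\in B_j:\langle\Phi,T_{bd}\Phi'\rangle\ge c^{r/2}\}.$$

Call $j$ exceptional if $a_j\in B'$ and $B'$ has relative mass less than $p^{-\delta'}$ in $B_j$. For one rule, the probability of $\delta'L$ exceptional steps is at most $2^kp^{-\delta'^2L}$. A union bound over the rules applies if $\delta'\to0$ slowly enough.

At any other step satisfying the hypothesis, let $\mu'$ be the law of $a_j$ given $a_{<j}$, conditioned on $B'$. Averaging over $\mu'$ gives $\sum_\chi\|\hat\Phi(\chi)\|^2|\hat\mu'(\chi\cdot d)|^2\ge c^r$, with the Fourier mass of $\Phi$ normalized to one. By Lemma 2.2, Fourier mass $\gtrsim1$ lies in one translate of $\Gamma_{j,d}$ with halved widths. Since $\langle\Phi,T_\xi\Phi\rangle\ge0$, this implies
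$$\sum_\xi\kappa_{\Gamma_{j,d}}(\xi)\langle\Phi,T_\xi\Phi\rangle\gtrsim1.$$
By symmetry and the arithmetic–geometric mean inequality, this sum is at most $\mathbb E_xn(x)^{r-4}\le1$ times the left side of (13). $\square$

There are only $p^{o(L)}$ possible Bohr sets of the kinds we use, so a rule may specify boundedly many of them. In the next two lemmas we assume (12) and discard a fraction $o(1)$ of all $a$.

**Lemma 3.3.** *For fixed $\upsilon>0$, every admissible $\Gamma$ and every suffix $\sigma$,*
$$\|p^tF_\sigma*\kappa_\Gamma\|_\infty\le p^\upsilon N\bigl(1+p^{-\varepsilon}/\Pi_\Gamma(\sigma)\bigr).$$

**Proof.** Use the window $G^t$, and put $f:=p^tF_\sigma*\kappa_\Gamma$ and $\Psi:=\|f\|/(1+p^{-\varepsilon}/\Pi)$. By (10), $f=\sum_v\phi_v$ with $\phi_v\ge0$. Let $\phi_{\mathcal C}$ be the sum over a class. Pointwise,
$$f\le\max_{\mathcal C}\phi_{\mathcal C}+\sum\sqrt{\phi_v\phi_{v'}},$$
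the sum being over pairs of letters from different classes.

Suppose all these pairs have $C(\phi_v,\phi_{v'})<c\|f\|^2$. For large $r$ and small $c$, some class has $\|\phi_{\mathcal C}\|\ge2^{-\upsilon/2}\|f\|$. By (11) with $\alpha=1$, some extension $v\sigma$ has potential at least $2^{-\upsilon/2}\Psi$. Move to it.

Otherwise some pair has $C(\phi_v,\phi_{v'})\ge c\|f\|^2\ge c\|\phi_v\|\|\phi_{v'}\|$. Then $\|\phi_v\|\ge c\|f\|$, so $v\sigma$ has potential at least $c\Psi$. Move to it, and update $f$. Apply Lemma 3.2 to the rules given by the advice, $\Gamma$, and a pair of letters for each step. Unless the step is exceptional, (13) gives
$$\|f*\kappa_{\Gamma_{j,d}}\|\gtrsim p^{-4t/r}\|f\|,\qquad d=z(v')-z(v).$$
In that case replace $\Gamma$ by $\Gamma\cap\Gamma_{j,d}$, which is admissible.

There are boundedly many replacements, and hence $o(L)$ exceptional steps. We reach a full word having lost a factor at most $p^{\upsilon/2+O(1/r)+o(1)}$. There $\|f\|\le|\Gamma|$, and $f=0$ unless the word is retained. So $\Psi\le N$ by (12). Taking $r$ large proves the lemma. $\square$

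**Lemma 3.4.** *There is $0<\alpha<1/4$, depending only on the alphabet and $\varepsilon$, such that each translate of each admissible $\Gamma$ contains $\lesssim N$ characters satisfying*
$$|\hat F_\sigma(\chi)|\,\Pi_\Gamma(\sigma)^\alpha\ge p^{-\alpha\varepsilon/2}\quad\text{for some suffix }\sigma.\tag{14}$$

**Proof.** Start from (14), use its left side as the potential $\Psi$, and always move to the extension with the largest potential $\Psi'$. By (10), $\hat F_\sigma(\chi)=\sum P(v)\zeta_v$, where $\zeta_v:=\chi(a_jz(v))\hat F_{v\sigma}(\chi)$. By (11),
$$\Psi\le\Pi^\alpha\sum_vP(v)|\zeta_v|\le\Psi'\sum_{\mathcal C}P(\mathcal C)^{1-\alpha}\le(1+O(\alpha))\Psi'.$$
The sum over classes is at most $2^{\alpha\varepsilon/8}$ unless two letters $v,v'$ from different classes have probability at least $c$. Here $c>0$ is independent of $\alpha$.

Call the step *bad* if there are two such letters and $\Psi'<\Psi$. At a bad step the displayed inequalities are tight within $1+O(\alpha)$. Hence $\zeta_v,\zeta_{v'}$ are nonzero, and their arguments differ by $O(\sqrt{\alpha/c})$. With $d=z(v')-z(v)$, the number $a_j\chi\cdot d/p$ lies modulo one in an arc of this length. The arc is determined by $a_{<j}$, the advice, $\chi$ and the two letters.

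Call the step *accidental* if this arc has probability at most $c'$ within the piece $B_j$. For given advice and $\chi$, the probability of $\varepsilon_1L$ accidental steps is at most $2^kO(c')^{\varepsilon_1L}$. Choose $\varepsilon_1$ small in terms of $\varepsilon$, and then $c'$ so small that a union bound over advice and $\chi$ applies. Neither constant depends on $\alpha$.

At every other bad step, test against the Fejér kernel of degree $\lceil4/c'\rceil$. For small $\alpha$, this puts $q\chi\cdot d$ in the $c'/4$-spectrum of the piece for some $0<q\le\lceil4/c'\rceil$. By Lemma 2.2, $\chi$ lies in one of $p^{o(1)}$ translates of $\Gamma_{j,d}$ that depend only on $a,j,d$. Replace $\Gamma$ by $\Gamma\cap\Gamma_{j,d}$.

The total loss is at most $p^{\alpha\varepsilon/4}$. We therefore end at a retained word with $\Pi\ge p^{-3\varepsilon/4}$, and (12) forces $|\Gamma|\le N$. There are $p^{o(1)}$ choices for the replacements and translates, and each choice confines $\chi$ to a set of size $\lesssim N$. $\square$

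**Lemma 3.5.** *Let $\Theta$ be a Bohr set, and let $f^\chi$ arise by multiplying the Fourier coefficients of $f$ by $\hat\kappa_\Theta(\cdot-\chi)$. For the window $\Delta$ and every $x$,*
$$\sum_\xi\kappa_\Theta(\xi)|\langle f,T_\xi f\rangle_x|^2\lesssim[\Delta:\Theta]^2\max_\chi\|f^\chi\|_\infty^2\,\max_y\langle f,f\rangle_y.$$

**Proof.** Put $Z:=\sum\hat\kappa_\Theta$, so that $f=Z^{-1}\sum_\chi f^\chi$. The product $\langle f^\psi,T_\xi f^\chi\rangle_x$ vanishes unless $\psi-\chi\in E:=\Theta+\Theta+\Delta$, and $|E|\lesssim[\Delta:\Theta]Z$. So $h_\chi(\xi):=\langle f,T_\xi f^\chi\rangle_x$ satisfies
$$|h_\chi|^2\le Z^{-2}|E|\,\|f^\chi\|_\infty^2\sum_{\psi\in\chi+E}\langle f^\psi,f^\psi\rangle_x.$$
The functions $h_\chi,h_{\chi'}$ are orthogonal in $L^2(\kappa_\Theta)$ unless $\chi-\chi'\in3\Theta$. The left side of the lemma is therefore $\lesssim Z^{-1}\sum_\chi\max|h_\chi|^2$. Finally, Parseval's identity and (3) give $\sum_\psi|f^\psi|^2\le Z\,|f|^2*\kappa_\Theta$. Combining these bounds proves the lemma. $\square$

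**Proof of Proposition 3.1.** We maintain a suffix $\sigma$, an admissible $\Gamma$, a window $\Delta$ and a multiplier $u$. The multiplier is a product of translates of the transforms $\hat\kappa_{\Gamma_{j,d}}$, one for each set used to form $\Gamma$.

Let $S(\Gamma,u)$ consist of the characters in $\operatorname{supp}u$ that satisfy (14). It has size $\lesssim N$. Put
$$R_\sigma:=\sum_{\chi\notin S(\Gamma,u)}u(\chi)\hat F_\sigma(\chi)\bar\chi,\qquad\Psi:=\|R_\sigma\|\,\Pi(\sigma)^\alpha.$$
Initially $\sigma=\emptyset$, $\Gamma=\Delta=G^t$ and $u=1$. Let $S_0:=S(G^t,1)$. Outside $S_0$ we have $|\hat F|<p^{-\alpha\varepsilon/2}$. So the proposition follows, with $\varepsilon'=\alpha\varepsilon/9$, from $\|R_\emptyset\|_\infty\le p^{-\alpha\varepsilon/8}N$.

Suppose this bound fails. We descend while maintaining
$$\Psi\ge p^{-\alpha\varepsilon/4}N,\qquad\Pi\ge p^{-\varepsilon/2}.\tag{15}$$
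This gives a contradiction at a full word $w$. There either $F_w=0$, or $|\hat F_w|=1$ and every character satisfies (14). In both cases $R_w=0$.

The kernel of $u$ is dominated by $\kappa_\Gamma$, so Lemma 3.3 gives
$$\|R_\sigma\|_\infty\le p^{\alpha\varepsilon/8}N\bigl(2+p^{-\varepsilon}/\Pi(\sigma)\bigr).\tag{16}$$
Write $R_\sigma=\sum_v\phi_v$ using (10). By (15) and (16), the terms with $\Pi(v\sigma)<p^{-\varepsilon}$ have norm $o(\|R_\sigma\|)$, and we ignore them. For the other extensions, (16) shows that the first inequality in (15) implies the second.

Let $\Psi'$ be the largest potential of these extensions. If $\Psi'\ge\Psi$, move to the corresponding one. Otherwise $\|\phi_v\|\le\|R_\sigma\|$ for all remaining $v$, and
$$(1-o(1))\|R_\sigma\|^2\le\sum_{\mathcal C}\|\phi_{\mathcal C}\|^2+\sum C(\phi_v,\phi_{v'}),$$
the last sum being over pairs from different classes. By (11), the first sum is at most $(\Psi'/\Psi)^2\|R_\sigma\|^2$. If every term of the last sum is below $c\|R_\sigma\|^2$, we move on with potential at least $(1-O(c))\Psi$.

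In the remaining case some pair has $C(\phi_v,\phi_{v'})\ge c\|R_\sigma\|^2$. Both extensions have potential at least $c\Psi$, and we move to $v\sigma$.

To apply Lemma 3.2 we must remove the dependence of $S(\Gamma,u)$ on all of $a$. Let $\lambda$ be the least power of two exceeding $p^{-\alpha\varepsilon/2}\Pi(v\sigma)^{-\alpha}$. Define $f$ like $R_{v\sigma}$, but omit only the characters with $|\hat F_{v\sigma}|\ge\lambda$. Within $\operatorname{supp}u$ these belong to $S(\Gamma,u)$, so
$$\|f-R_{v\sigma}\|_\infty\le|S(\Gamma,u)|\,\lambda\le p^{-\alpha\varepsilon/5}\|R_{v\sigma}\|.$$
This error is negligible in what follows. Define $f'$ similarly from $v'$. There are $O(L)$ possible thresholds at each step, so $p^{o(L)}$ rules produce all such pairs. Unless the step is exceptional, (13) holds with $\Theta:=\Gamma_{j,d}$. For a small constant $\upsilon$, we make one of two replacements.

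- If $[\Delta:\Theta]>p^\upsilon$, replace $\Delta$ by $\Delta\cap\Theta$. By (13) and Cauchy–Schwarz, the potential loses at most $p^{2t/r+o(1)}$.
- Otherwise Lemma 3.5 gives $\chi$ with $\|f^\chi\|_\infty\gtrsim p^{-\upsilon-t/r}\|f\|$. Replace $\Gamma,u,\Delta$ by $\Gamma\cap\Theta$, $u\,\hat\kappa_\Theta(\cdot-\chi)$ and $G^t$. The new $R_{v\sigma}$ arises from $f^\chi$ by deleting $\lesssim N$ coefficients smaller than $\lambda$. So the potential loses at most $p^{\upsilon+2t/r+o(1)}$.

There are $O(\eta^{-2})$ replacements of the second kind and $O(\eta^{-2}/\upsilon)$ of the first. Hence there are $o(L)$ exceptional steps. Choose $c$ and $\upsilon$ small, and then $r$ large. The total loss, including the initial factor $p^{t/r}$, is then less than $p^{\alpha\varepsilon/8}$, so (15) persists. $\square$

## 4. Counting knapsack partitions

We will show by analytic continuation that the remaining Fourier coefficients cannot cancel. Let a bounded domain $\Omega\subset\mathbb C$ contain $0$ and a nondegenerate compact real interval $I$. The *grid* consists of $2k^2+1$ equally spaced points of $I$. By the two-constants theorem [12] and Markov's polynomial inequality, there is $c=c(\Omega,I)>0$ such that every polynomial $\varphi$ of degree at most $k$ satisfies
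$$|\varphi(0)|\le\bigl(2\max_{\rm grid}|\varphi|\bigr)^c\bigl(\sup_\Omega|\varphi|\bigr)^{1-c}.\tag{17}$$

Let $\omega,\omega'$ be uniform on $[0,1]$, with $\omega'=1-\omega$ with probability $\beta$, and independent otherwise. For $q,q'\in[0,1]$, call $u:=1_{\omega<q}$ and $u':=1_{\omega'<q'}$ a *$\beta$-coupled* pair of bits.

**Lemma 4.1.** *There is a constant $0<\gamma<1$ such that all $\frac13$-coupled pairs satisfy*
$$\log3-H(u-u')\le\tfrac{1+\gamma}2\bigl(2-H(u)-H(u')\bigr).$$

**Proof.** Work in natural units. Let $D(x)$ be the divergence of a bit of mean $\frac12+x$ from a fair bit. Let $E(y)$ be that of a bit of mean $\frac13+y$ from one of mean $\frac13$. Write $q=\frac12+x$ and $q'=\frac12+x'$, and put $a:=xx'$, $b:=|x+x'|$, $d:=x-x'$.

Independent bits agree with probability $Q:=\frac12+2a$. Our bits agree with probability $Q':=\frac13+y\le Q$, where $y:=(4a+b)/3$. By the chain rule,
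$$\ln3-H(u-u')=E(y)+(1-Q')D\Bigl(\frac d{2(1-Q')}\Bigr),$$
$$D(x)+D(x')=D(2a)+QD\Bigl(\frac b{2Q}\Bigr)+(1-Q)D\Bigl(\frac d{2(1-Q)}\Bigr).$$
The function $s\mapsto sD(d/2s)$ is nonincreasing. So the first quantity is smaller than the second whenever $E(y)<D(2a)+D(b/2)$.

For $y>0$, comparison of second derivatives gives $E(y)<2D(3y/4)$, and this is at most $D(2a)+D(b/2)$ by convexity. For $y\le0$ and $a\ne0$ we have $E(y)\le\frac92y^2\le8a^2<D(2a)$. Thus the ratio of the two quantities is below $1$ away from $x=x'=0$. Near that point they are asymptotic to $(b^2+3d^2)/4$ and $b^2+d^2$. Compactness finishes the proof. $\square$

A tuple $a\in G^k$ is dissociated if $z\cdot a\ne0$ for all nonzero $z\in\{0,\pm1\}^k$. This forces $k\le L$. A *frame* $(\mathcal V,A,\Gamma)$ consists of a nonempty family $\mathcal V\subseteq G^k$ of dissociated tuples, a symmetric set $A\ni0$ and a Bohr set $\Gamma\subseteq G$, such that:

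- $|A+A|\lesssim|A|$ and $\max_{b\in A}\|T_b\kappa_\Gamma-\kappa_\Gamma\|_1=o(1)$;
- each $a\in\mathcal V$ has $a_j\in c_j+A$ for all $j$, where $c_j$ is a function of $a_{<j}$.

Passing to a subsequence, define the *parameters* $(h,r,s)$ of a frame by
$$|\mathcal V|=p^{(h+o(1))L},\qquad|A|=p^{1-r+o(1)},\qquad|\Gamma|=p^{s+o(1)}.$$
Then $h\le1-r$, and $s\le r$ by (5). Every nonempty family of dissociated tuples has the trivial frame $(\mathcal V,G,\{0\})$, with $r=s=0$.

**Lemma 4.2.** *For each $\varepsilon>0$ there is $0<\varepsilon_0<\varepsilon$ such that the following holds for every frame with $s<1-\varepsilon_0$ and every fixed $\eta>0$. For almost every $a\in\mathcal V$ there are an intersection $\Gamma'$ of boundedly many sets $\Gamma_{j,d}$ and a set $M$ of steps with*
$$|\Gamma'|>p^{s+\varepsilon_0},\qquad|M|\log3\le\log|\Gamma'|+(\gamma s+6\varepsilon)L,$$
$$[\Gamma':\Gamma_j]\lesssim p^{\eta^2}\quad(j\notin M).\tag{18}$$

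**Proof.** Let $P$ be the progression of $\Gamma$. A maximal packing by translates of $P$ gives a partition of $G$ into $\lesssim p^s$ cells. Each cell lies in a translate of $2P$, and by (4) each translate of $P$ meets $p^{o(1)}$ cells.

Fix $a$, and write $a=c+b$ with $b\in A^k$. Let $u$ be uniform in $\{0,1\}^k$, and let $X\sim\kappa_\Gamma$ be independent of $u$. By (1), $I(u;X+u\cdot b)=o(L)$. Since $X+u\cdot b$ determines the cell of $u\cdot b$ up to $o(L)$ bits, this cell has entropy $o(L)$.

So we can choose a cell $C$ such that $Y:=\{u:u\cdot c\in C\}$ has size $\gtrsim2^kp^{-s}$, and the cell of $u\cdot b$ still has entropy $o(L)$ for $u$ uniform in $Y$. Then $H(X+u\cdot a)\le(1-s+o(1))L$. Parseval's identity gives
$$\sum_{\chi\in\Gamma}\bigl|\mathbb E_{u\in Y}\chi(u\cdot a)\bigr|^2\gtrsim p^s.\tag{19}$$

Generate two uniform elements $u,u'\in Y$ from right to left, $\beta$-coupling their next bits with fresh $\omega_j,\omega_j'$ at every step. The letters are the pairs $(u_j,u_j')$, with values $z_j:=u_j-u_j'$. Let $\beta$ range over the grid of a fixed interval ending at $1/3$, so short that Lemma 4.1 holds on it with additive error $\varepsilon$. Round each $\log(1/\pi(w_j))$ down to a multiple of $1/k$. Retain a word if the sum of these numbers is at least
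$$\vartheta:=k\log3-\bigl((1+\gamma)s+5\varepsilon\bigr)L.$$

The information content of each step has bounded exponential moments. So the martingale Chernoff bound shows that, for each of $u,u',z$, the total information content is within $\varepsilon L$ of the sum of the conditional entropies, except with probability $p^{-\Omega_\varepsilon(1)}$. For $u$ and $u'$ this content equals $\log|Y|$. By Lemma 4.1, a word is retained with probability $1-p^{-\Omega_\varepsilon(1)}$.

These schemes are adapted. The advice consists of $C,u,u',u\cdot c,u'\cdot c$ and the rounded sum. From $a_{<j}$ we know $c_1,\dots,c_j$, and subtraction recovers the contributions of the suffix to the last three quantities.

Suppose (12) holds in all these schemes with $N:=p^{s+\varepsilon_0}<p$. Since $a$ is dissociated, only words with $z=0$ contribute to $F(0)$. Their total probability is at most the largest value of $\prod\pi(w_j)$ on a retained word. Applying (12) to the admissible set $G$ gives
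$$\sum_\chi\hat F(\chi)=pF(0)\le p^{-\varepsilon}N.$$
Take $S:=S_0\cup\Gamma$ in Proposition 3.1, and put
$$\varphi(\beta):=\sum_{\chi\in S}\mathbb E\,\chi(z\cdot a),$$
the expectation being over all words. On the grid, $|\varphi|\lesssim p^{-\varepsilon_1}N$, where $\varepsilon_1>0$ depends only on $\varepsilon$.

Each summand of $\varphi$ has the form $\langle K_\beta^{\otimes k}f,f\rangle$ with $|f|=1$ on $[0,1]^k$. The operator $K_\beta$ on $L^2[0,1]$ fixes the constants, and acts on their orthogonal complement as $\beta$ times reflection. Thus $\varphi$ is a polynomial of degree at most $k$, and $|\varphi|\le|S|\lesssim N$ on the unit disc. At $\beta=0$ the summands are nonnegative, and (19) gives $\varphi(0)\gtrsim p^{-\varepsilon_0}N$. For small $\varepsilon_0$ this contradicts (17).

So (12) fails for some $\Gamma'$ and some retained word. Let $M$ consist of the steps at which no values are linked. Then (18) holds, and
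$$p^{-\varepsilon}N/|\Gamma'|<\Pi_{\Gamma'}(w)\le2^{-\vartheta}3^{k-|M|}.$$
This gives the bound on $|M|$. $\square$

There are $p^{o(L)}$ possible pairs $(\Gamma',M)$, so one of them serves a fraction $p^{-o(L)}$ of $\mathcal V$. Such a pair yields a finer frame.

**Lemma 4.3.** *Suppose that one pair $(\Gamma',M)$ satisfies (18) for a fraction $p^{-o(L)}$ of the tuples in a frame. Write $|\Gamma'|=p^{s'+o(1)}$ and $|M|=(m+o(1))L$. Then there is a frame with parameters*
$$s^*\ge s'-\eta,\qquad r^*\ge r,\qquad h^*\ge h-m(r^*-r)-2\eta.$$

**Proof.** For each such tuple, start with $C=\{0\}$. While some $j\notin M$ has $|C+B_j|>p^\eta|C|$, replace $C$ by $C+B_j$. This happens at most $1/\eta$ times. Afterwards each $B_j$ with $j\notin M$ is covered by $p^\eta$ translates of $C-C$.

Let $\Gamma^*$ be the intersection of the $\Gamma_j$ that were used. By (18), $|\Gamma^*|\gtrsim p^{-\eta}|\Gamma'|$. Keep a fraction $p^{-o(L)}$ of the tuples with the same $\Gamma^*$. With $\delta$ from Lemma 2.2, put
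$$A_i:=\{b\in3^i\lceil2/\eta\rceil A:\|T_b\kappa_{\Gamma^*}-\kappa_{\Gamma^*}\|_1\le3^i\delta/\eta\}.$$
Then $C-C\subseteq A_0$ and $3A_i\subseteq A_{i+1}$. Let $i$ range up to a bound that tends to infinity slowly. By Plünnecke's inequality and the pigeonhole principle, some $i$ has $|A_{i+1}|\lesssim|A_i|$, $|A+A_i|\lesssim|A|$ and $3^i\delta=o(1)$. So $A^*:=2A_i$ and $\Gamma^*$ satisfy the first condition for a frame, and $r^*\ge r$.

Given a prefix $a_{<j}$, the possible values of $a_j$ are covered by $\lesssim p^{r^*-r}$ translates of $A^*$. For $j\notin M$, at most $p^{2\eta}$ translates suffice. For each prefix choose one of these translates at random, and keep the tuples that obey all the choices. The expected number of survivors gives the bound on $h^*$. $\square$

**Proposition 4.4.** *Every frame satisfies $h\le\Phi(r):=(1-r)(1+\gamma r)/\log3$.*

**Proof.** Fix $0<\varepsilon<1$ and put $\eta:=\varepsilon\varepsilon_0/2$. While $s<1-\varepsilon_0$, apply Lemmas 4.2 and 4.3. In each round,
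$$m\log3\le s'+\gamma s+6\varepsilon\le r^*+\gamma r+7\varepsilon\le1-\gamma+\gamma(r+r^*)+7\varepsilon,$$
whereas
$$\Phi(r)-\Phi(r^*)=(r^*-r)\bigl(1-\gamma+\gamma(r+r^*)\bigr)/\log3.$$
So $h-\Phi(r)$ decreases by at most $7\varepsilon(r^*-r)+2\eta$, while $s$ increases by at least $\varepsilon_0/2$. After at most $2/\varepsilon_0$ rounds we have $h\le1-s\le\varepsilon_0$. Hence initially $h-\Phi(r)\le10\varepsilon$. $\square$

**Theorem 1.1.** *The number of knapsack partitions of $n$ and the number of dissociated subsets of $\{1,\dots,n\}$ are both $n^{(1+o(1))\log_3n}$.*

**Proof.** Choose a prime $p$ between $n\log^2n$ and $2n\log^2n$. A dissociated $k$-set has $2^k\le kn+1$, so $kn<p$, and the set stays dissociated modulo $p$. For the most frequent $k$, Proposition 4.4 applied to the trivial frame gives the upper bound for sets.

The multiplicities of a knapsack partition satisfy $\prod(x_i+1)\le n+1$. So each support carries at most $(n+1)^2\sum_k(\pi^2/6-1)^k=O(n^2)$ knapsack partitions. This gives the upper bound for $K(n)$.

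For the lower bounds put $k:=\lfloor\log_3(n/\log^2n)\rfloor$. Choose $k$ positive integers, each at most $n/(3k)$, avoiding the signed sums of their predecessors. This produces at least $(n/6k)^k/k!=n^{(1+o(1))\log_3n}$ dissociated sets. Adding one part, larger than $n/2$, turns each into a knapsack partition of $n$. $\square$

## 5. Convex combinations of three partitions

A *triple relation* for $a\in G^k$ consists of integer vectors $z^1,z^2,z^3$, not all zero and with all entries at least $-1$, such that $z^1+z^2+z^3=0$ and $z^i\cdot a=0$ for each $i$. There are ten choices in each coordinate and two independent equations. The argument rests on the inequality $10>3^2$.

**Lemma 5.1.** *Suppose $k=(1+o(1))L/\log3$, and $\mathcal V\subseteq G^k$ has size $p^{k-o(L)}$. For large $p$, some $a\in\mathcal V$ has a triple relation.*

**Proof.** Suppose not. The letters are the ten integer triples with entries at least $-1$ and sum zero. The value of a letter is its first two entries, so $t=2$. Let $\nu_1$ be uniform on the letters. Let $\nu_0$ give mass $1/2$ to zero and $1/12$ to each permutation of $(1,-1,0)$, so that $\hat\nu_0\ge0$.

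Draw the letters independently from $\nu_\beta:=(1-\beta)\nu_0+\beta\nu_1$, with $\beta$ in the grid of $[1-\varepsilon_1,1]$, where $\varepsilon_1$ is a small constant. Retain the words in which every letter has frequency within $\varepsilon_1$ of $1/10$. These schemes are adapted, with the word as advice. Each discards mass $p^{-\Omega(1)}$ and has $F(0)=0$.

By (5), $|B_j|\lesssim p/|\Gamma_j|$. There are at most $p^\eta$ pieces at each step, so the entropy chain rule gives $\mathbb E\sum_j\log|\Gamma_j|\le(\eta+o(1))kL$. Thus, for at least half of all $a$, all but $3\sqrt\eta\,k$ steps have $|\Gamma_j|\le p^{\sqrt\eta}$. Call these steps *regular*.

Put $N:=p^{3\sqrt\eta}$, and let $|\Gamma|>N$. Links in two nonparallel directions at regular steps would give $|\Gamma|\le p^{2\eta^2+2\sqrt\eta}\le N$. So there are two cases.

- No links occur at regular steps. Then $|\Gamma|\le p^2$, and retained words have $\Pi\le10^{-k}p^{O(\varepsilon_1+\sqrt\eta)}\le p^{-2.05}$.
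- Links at regular steps occur in exactly one direction. Then $|\Gamma|\le pN$. Lines in this direction split the letters into sets of sizes $4,3,2,1$, or into sets of size at most $2$. So retained words have
$$\Pi\le\bigl((4^43^32^2)^{1/10}/10\bigr)^kp^{O(\varepsilon_1+\sqrt\eta)}\le p^{-1.1}.$$

Hence (12) holds with $\varepsilon=1/20$. Take $S:=S_0\cup\{0\}$ in Proposition 3.1, and put
$$\varphi(\beta):=\sum_{\chi\in S}\prod_j\hat\nu_\beta(a_j\chi).$$
Then $\varphi(0)\ge1$, while $|\varphi|\lesssim p^{-\varepsilon_2}N$ on the grid, with $\varepsilon_2>0$ independent of $\eta$.

Let $\xi$ be the distance from $\chi/p$ to $\mathbb Z^2$. For $0\le\beta\le1$ we have $|\hat\nu_\beta(\chi)|\le1-\Omega(\xi^2)$. Both $\nu_0$ and $\nu_1$ have mean zero, so $|\hat\nu_1(\chi)-\hat\nu_0(\chi)|=O(\xi^2)$. Therefore $|\hat\nu_\beta|\le1$, and $|\varphi|\lesssim N$, in a fixed complex neighborhood of $[0,1]$. For small $\eta$ this contradicts (17). $\square$

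**Theorem 1.2.** *There is a constant $c>0$ such that, for large $n$, all but at most $K(n)^{1-c}$ knapsack partitions of $n$ are barycenters of three other partitions. In particular, $v(n)\le K(n)^{1-c}$.*

**Proof.** Otherwise, along a sequence of $n$, there are $K(n)^{1-o(1)}$ knapsack partitions that are not such barycenters. Choose $p$ as in the proof of Theorem 1.1. Their supports of the most frequent size, listed in increasing order, give a trivial frame with $h=1/\log3$.

No tuple $a$ in this frame has a triple relation. Indeed, $|z^i\cdot a|\le2n<p$, so the relation would hold over $\mathbb Z$. Adding the $z^i$ to the multiplicities would give three partitions with the required barycenter. No $z^i$ could vanish, since the other two would then be opposite, contradicting dissociativity.

Fix $\varepsilon$, put $\eta:=\varepsilon\varepsilon_0/2$, and apply Lemmas 4.2 and 4.3 once. We get $m\log3\le s'+6\varepsilon$ and $r^*\ge s'-\eta\ge\varepsilon_0/2$. Proposition 4.4, applied to the new frame, gives
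$$mr^*+2\eta\ge\Phi(0)-\Phi(r^*)=r^*(1-\gamma+\gamma r^*)/\log3.$$
Thus $s'\ge1-\gamma+\gamma s'-O(\varepsilon)$. Since $\gamma<1$, it follows that $s'\ge1-O(\varepsilon)$.

Consider the tuples served by $(\Gamma',M)$. For $j\notin M$, (5) and (18) give $|B_j|\le p^{O(\varepsilon)}$, so $a_j$ has at most $p^{O(\varepsilon)}$ values given $a_{<j}$. The projection of these tuples onto $M$ therefore has at least $p^{(1/\log3-O(\varepsilon))L}$ elements, while $|M|\le(1/\log3+O(\varepsilon))L$.

Letting $\varepsilon\to0$ along a diagonal subsequence gives a family as in Lemma 5.1. Its triple relation, extended by zeros, is a contradiction. $\square$

## 6. Remarks

We close with two remarks. First, the proof of Theorem 1.2 gives no numerical value for $c$, nor for the point at which vertices become a minority. The computations in [14] show that they are still a large majority of the knapsack partitions at $n=100$.

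Second, we have not determined the exponent of $v(n)$ itself. A partition in which every part exceeds the sum of all the later parts is a vertex, because it is lexicographically largest among the partitions supported on its parts. Such partitions arise by choosing the $i$th part, for $2\le i\le\log n-O(\log\log n)$, anywhere between $nq^{-i}$ and $(1+1/\log n)nq^{-i}$, where $q:=2+4/\log n$, and letting the first part complete the sum. With Theorems 1.1 and 1.2 this gives
$$\frac12\le\liminf\frac{\log v(n)}{\log^2n}\le\limsup\frac{\log v(n)}{\log^2n}<\frac1{\log3}=0.6309\ldots$$
We conjecture that the limit is $1/2$.
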